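# One Curve in $\mathbb R^{2k}$ is Enough for Top-$k$ Retrieval under All Three Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimal Embeddable Dimension (MED) is the number of coordinates that $m$ objects need if every set of at most $k$ of them must be the top answer to some query. Wang et al. (2026) proved that MED lies between $k-1$ and $2k$ for inner product and Euclidean distance, and between $k-1$ and $2k+1$ for cosine similarity. We give a shorter, self-contained proof that treats the three scores together. One linear dependence gives all three lower bounds. One configuration on Carathéodory's curve, with one query per answer set, gives all three upper bounds. The proof uses no VC theory and no reductions between the scores, and it improves the cosine bound to $2k$. An appendix determines MED exactly for all three scores.

## 1 Introduction

An embedding-based retriever stores objects as vectors $x_1,\dots,x_m\in\mathbb R^d$. Given a query vector $w$, it ranks the objects by a score $s(x_i,w)$ and returns those at the top. The main theorem of Wang et al. (2026, Theorems 3.3, 3.5 and 3.7) says that $d=\Theta(k)$ is necessary and sufficient for realizing all answer sets of size at most $k$. Their proof constructs an embedding for the inner product, transfers it to each of the other two scores, and quotes VC-dimension theorems for the lower bounds. We ask whether these stages are needed.

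> Can **one obstruction** and **one construction** prove the theorem for inner product, Euclidean distance, and cosine similarity at once?

The tools come from convexity (Carathéodory, 1911; Radon, 1921; Gale, 1963) and learning theory (Wenocur & Dudley, 1981). They apply to all three scores for a common reason: each score ranks objects by an inner product minus a multiple of the squared object norm. Each half of the proof removes that norm term.

**The norm term does not depend on the query.** Summing against an affine dependence of the objects therefore gives the same number for every query. In low dimension, two answer sets force this number to have opposite signs. This is the lower bound.

**On a sphere, the norm term does not depend on the object.** All three scores then give the same ranking. The curve $(z,\dots,z^k)$, $|z|=1$, lies on a sphere in $\mathbb R^{2k}$, so one squared polynomial serves all three scores. This is the upper bound.

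The ingredients are classical, and Section 4 credits them. We do not shorten the inner-product upper bound taken alone, which already takes a few lines. The simplification concerns the full theorem: an argument of that length now proves all three upper bounds, and a second one replaces the quoted VC theory.

## 2 Minimal Embeddable Dimension

Throughout, $1\le k\le m$ and $[m]=\{1,\dots,m\}$. The answer sets form the family
$$\mathcal C_k=\{S\subseteq[m]:1\le |S|\le k\}.$$
The letter $s$ denotes any of the following scores.

- **Linear:** $s_{\rm linear}(x,w)=\langle x,w\rangle$.
- **Cosine:** $s_{\cos}(x,w)=\langle x,w\rangle/(\|x\|\|w\|)$, for nonzero $x$ and $w$.
- **Euclidean:** $s_{\ell_2}(x,w)=-\|x-w\|$.

### 2.1 $k$-shattering

**Definition 2.1 ($k$-shattering).** A query $w$ *retrieves* $S$ if $s(x_i,w)>s(x_j,w)$ for all $i\in S$ and $j\notin S$. The objects are *$k$-shattered* if every $S\in\mathcal C_k$ is retrieved by some query.

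**Definition 2.2 (MED).** $\mathrm{MED}(m,k;s)$ is the least $d$ for which some $m$ objects in $\mathbb R^d$ are $k$-shattered.

These agree with the definitions of Wang et al. (2026), because a threshold fits between two strictly ordered finite sets of scores.

Rescaling an object by a positive factor does not change its cosine scores. Under $s_{\cos}$ we may therefore assume that all objects have the same norm. Since $-\|x-w\|^2=2\langle x,w\rangle-\|x\|^2-\|w\|^2$, each of the three scores then ranks the objects exactly as does
$$g_w(x)=\langle x,w\rangle-\eta\|x\|^2, \tag{1}$$
where $\eta=\tfrac12$ for $s_{\ell_2}$ and $\eta=0$ otherwise.

### 2.2 General lower bound by cancellation

**Lemma 2.3 (Cancellation).** Let $\lambda\in\mathbb R^m$ be nonzero and satisfy
$$\sum_i\lambda_i=0,\qquad \sum_i\lambda_ix_i=0. \tag{2}$$
Put $A=\{i:\lambda_i>0\}$, $B=\{i:\lambda_i<0\}$, and $T=-\eta\sum_i\lambda_i\|x_i\|^2$. If some query retrieves $A$, then $T>0$. If some query retrieves $B$, then $T<0$.

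*Proof.* By (2), both $A$ and $B$ are nonempty. After a positive rescaling, $\lambda$ sums to $1$ on $A$ and to $-1$ on $B$. For every $w$, (1) and (2) give $T=\sum_i\lambda_i g_w(x_i)$. This is a weighted mean of $g_w$ over $A$ minus a weighted mean over $B$. It is positive if $w$ retrieves $A$ and negative if $w$ retrieves $B$. ∎

**Proposition 2.4.** $\mathrm{MED}(m,k;s)\ge\min\{k,m-1\}\ge k-1$.

*Proof.* Suppose $d<\min\{k,m-1\}$. The $d+1$ homogeneous equations (2) have a nonzero solution supported on the first $d+2\le m$ indices. Then $A$ and $B$ each have between $1$ and $d+1\le k$ elements. By Lemma 2.3 they cannot both be retrieved. ∎

## 3 Exact MED: a Single Construction

### 3.1 Bounds for all three scores

Identify $\mathbb R^{2k}$ with $\mathbb C^k$, so that the usual inner product is $\langle u,v\rangle=\operatorname{Re}\sum_r u_r\overline{v_r}$.

**Example 3.1 (Carathéodory's curve).** For $|z|=1$, let
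$$x(z)=(z,z^2,\dots,z^k).$$
Every point of this curve has norm $\sqrt k$.

**Lemma 3.2 (Common query).** Let $z_1,\dots,z_m$ be distinct points of the unit circle, and let $x_i=x(z_i)$. Each $S\in\mathcal C_k$ has a query $w_S$ that retrieves it under all three scores.

*Proof.* Write $P(z)=\prod_{i\in S}(z-z_i)=\sum_{j=0}^k a_jz^j$, and set
$$c_r=\sum_{j=0}^{k-r}a_j\overline{a_{j+r}},\qquad w_S=-(c_1,\dots,c_k).$$
On the unit circle $\bar z=z^{-1}$. Pairing conjugate terms gives
$$|P(z)|^2=\sum_{j,l}a_l\overline{a_j}\,z^{l-j}=c_0+2\operatorname{Re}\sum_{r=1}^k\overline{c_r}\,z^r=c_0-2\langle x(z),w_S\rangle .$$
The left side is zero at the $z_i$ with $i\in S$ and positive elsewhere. Hence $w_S\ne0$, and $\langle x_i,w_S\rangle$ is largest exactly when $i\in S$. All objects have the same norm, so by (1) every score ranks them in this order. ∎

Proposition 2.4 and Lemma 3.2 together prove the main theorem, with the cosine bound improved by one.

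**Theorem 3.3.** For $1\le k\le m$ and each $s\in\{s_{\rm linear},s_{\cos},s_{\ell_2}\}$,
$$k-1\le \mathrm{MED}(m,k;s)\le 2k .$$

### 3.2 Discussion on exact MED

The only outside fact used above is that a homogeneous linear system with more unknowns than equations has a nonzero solution. The table compares the two proofs.

| Bound | Wang et al. (2026) | This paper |
|---|---|---|
| Linear, lower | Monotonicity, inverse VC function, VC dimension of halfspaces | Proposition 2.4 |
| Euclidean, lower | The same steps, with the VC dimension of balls | Proposition 2.4 |
| Cosine, lower | Reduction to the linear case | Proposition 2.4 |
| Linear, upper | Squared polynomial on the real moment curve | Lemma 3.2 |
| Euclidean, upper | New queries, placed sufficiently far away | Same objects and queries |
| Cosine, upper | New objects and queries, in one more dimension | Same objects and queries |

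Wang et al. also compute the linear MED exactly in their appendix. The two lemmas above, together with a regular simplex and a stereographic projection, recover that value and give the other two.

**Theorem 3.4 (Exact values).** Let $m\ge2$, $1\le k\le m$, and $D=\min\{2k,m-1\}$. Then
$$\mathrm{MED}(m,k;s_{\rm linear})=\mathrm{MED}(m,k;s_{\cos})=D,$$
$$\mathrm{MED}(m,k;s_{\ell_2})=\begin{cases}D-1,&k\le m-2,\\ D,&k\ge m-1.\end{cases}$$

The proof is in Appendix A, and Theorem 3.3 does not depend on it. For $m\ge 2k+1$, the three values are $2k$, $2k$ and $2k-1$.

## 4 Related Theoretical Works

Wang et al. (2026) define MED and give the only earlier proof of the three-score theorem that we know. Lemma 3.2 is the unit-circle form of their squared-polynomial lemma. They also use the familiar agreement of the scores on unit vectors, in their Gaussian centroid construction of dimension $O(k^2\log m)$. Here that agreement is used in dimension $2k$.

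Carathéodory (1911) studied the curve in Example 3.1, whose finite subsets span neighborly polytopes inscribed in a sphere. Exposing a face by a nonnegative polynomial with prescribed zeros is the classical proof of neighborliness (Gale, 1963). The sign partition in Lemma 2.3 is that of Radon (1921). Its use for a linear family of functions plus one fixed function follows the VC arguments of Dudley (1979) and Wenocur & Dudley (1981). We claim none of these devices. Our contribution is to combine them through (1), so that the scores need no separate treatment.

Alon, Frankl & Rödl (1985) bound the sign-rank of a matrix with $k$-sparse rows by $2k+1$. Grivas, Vergari & Lopez (2024) give the closest construction in machine learning. They realize all $k$-sparse label sets by a truncated Fourier matrix with $2k+1$ columns, which is Carathéodory's curve with a constant coordinate added. Their proof goes through the signs of maximal minors and a sign-variation theorem. Both works concern inner products with threshold zero.

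Brown (1979) relates Voronoi diagrams to inscribed polytopes by stereographic projection, and Lemma A.1 is an instance of this correspondence. Seidel (1991) and Gonska & Padrol (2013) construct neighborly Delaunay triangulations. The Euclidean upper bound $2k-1$ in Theorem 3.4 is implicit in their work.

Weller et al. (2026) and Bangachev et al. (2026) study retrieval with a prescribed normalized margin, as does the robust part of Wang et al. (2026). The dimension then depends on $m$. That is a separate problem, and we make no claim about margins.

## 5 Conclusion

The $\Theta(k)$ theorem for top-$k$ retrieval follows from two short computations. An affine dependence cancels the query and gives the lower bound. The expansion of $|P(z)|^2$ on the unit circle gives the upper bound. Each computation is done once and covers inner product, Euclidean distance, and cosine similarity.

## Appendix A: Proof of Theorem 3.4

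### A.1 Lower bounds

Suppose the objects are $k$-shattered in $\mathbb R^d$. If a nonzero $\lambda$ satisfies (2) and $T=0$, then by Lemma 2.3 neither $A$ nor $B$ can be retrieved. Both therefore have more than $k$ elements, so $\lambda$ has at least $2k+2$ nonzero entries. In particular, no such $\lambda$ is supported on the first $D+1\le\min\{2k+1,m\}$ indices.

For the linear and cosine scores, $T=0$ holds automatically. Thus $d+1$ homogeneous equations in $D+1$ unknowns have only the zero solution, which forces $d\ge D$.

For the Euclidean score, $T=0$ is one more linear equation, so $d\ge D-1$. If $k\ge m-1$, Proposition 2.4 gives $d\ge m-1=D$.

### A.2 Upper bounds

Dimension $D$ suffices for all three scores. If $D=2k$, this is Lemma 3.2. If $D=m-1$, take the vertices $v_1,\dots,v_m$ of a regular simplex centered at the origin. An affine function can take any prescribed values on them. For a nonempty proper subset $S$, prescribe $1$ on $S$ and $0$ elsewhere. The gradient of this function is nonzero, and it retrieves $S$ under every score by (1), since the vertices have equal norms. Any nonzero query retrieves $[m]$.

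It remains to save one dimension for the Euclidean score when $k\le m-2$.

**Lemma A.1 (Stereographic projection).** Let $p,x_1,\dots,x_m\in\mathbb R^D$ be distinct points of equal norm. Suppose that for each $S\in\mathcal C_k$ some affine function $h$ is negative at the $x_i$ with $i\in S$, and positive at the other $x_j$ and at $p$. Then $\mathrm{MED}(m,k;s_{\ell_2})\le D-1$.

*Proof.* Put $y_i=(x_i-p)/\|x_i-p\|^2$. Equal norms give $\|x_i-p\|^2=-2\langle p,x_i-p\rangle$. Hence every $y_i$ lies in the hyperplane $H=\{y:\langle p,y\rangle=-\tfrac12\}$, which is isometric to $\mathbb R^{D-1}$.

Given $S$, write its affine function as $h(x)=h(p)\,(1-2\langle u,x-p\rangle)$ with $u\in\mathbb R^D$. Then
$$\|y_i-u\|^2-\|u\|^2=\frac{1-2\langle u,x_i-p\rangle}{\|x_i-p\|^2}=\frac{h(x_i)}{h(p)\,\|x_i-p\|^2}.$$
This is negative for $i\in S$ and positive otherwise, so $u$ retrieves $S$ among the $y_i$. Projecting $u$ orthogonally onto $H$ lowers all these squared distances by the same amount. The projection is therefore a query in $H$ that retrieves $S$. ∎

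If $D=2k$, apply Lemma 3.2 to $m+1$ points and call the last one $p$. Take $h(x)=b-\langle x,w_S\rangle$, with $b$ strictly between the selected and unselected inner products. Lemma A.1 applies.

If $D=m-1$ and $k\le m-2$, then $m\ge3$. Use the simplex and take $p=-v_1$. Since $\sum_iv_i=0$, the barycentric coordinates of $p$ are
$$\mu_1=\frac2m-1<0,\qquad \mu_j=\frac2m>0\quad(j\ne1).$$
In particular, $p$ is not a vertex. Given $S\in\mathcal C_k$, choose $j\notin S\cup\{1\}$, which is possible because $|S|\le m-2$. Let $h$ equal $-1$ on the vertices in $S$, $R>0$ at $v_j$, and $1$ at the remaining vertices. For large $R$ we have $h(p)=\sum_i\mu_ih(v_i)>0$, so Lemma A.1 applies again. This completes the proof of Theorem 3.4. ∎
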